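\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\e}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tr}[1]{\langle #1\rangle}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\textbf{Exact detection boundaries for short epidemics in nearly
nonstationary autoregressions under a moment condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

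\begin{document}
\maketitle

\begin{abstract}
We find, with the exact constant, which short epidemics can be detected
in $n$ observations of an autoregression of fixed order with unknown
coefficients. The roots may be stable, near unit or unit. The
innovations are i.i.d., not too close to a constant, and otherwise
subject only to $\E|\e_1|^p\le\sigma^p$ for some $p>0$. The epidemic has
amplitude $a$ and length $\ell\ge2$. At least $n^\tau\ell$ observations
precede it, for some $\tau>0$, and at least $\ell$ follow it. Let
$\kappa(a)$ be the least Kullback--Leibler divergence of $\e_1+a$ from
$\e_1$ under the moment bound. For an epidemic in the innovations the
minimax boundary is $\ell\kappa(a)=\log(n/\ell)$. Thus a fixed shift
needs length $\log n/\kappa(a)$, and a fixed length needs amplitude
$n^{1/(p\ell)+o(1)}$. We also treat an epidemic of unknown length in the
level of a first order process with coefficient $\phi\in[1/2,1)$, when
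at least $n^\tau/(1-\phi)$ observations precede it. There the boundary is
$(\ell-1)\kappa(a(1-\phi))+2\log_+(|a|^p/\ell)=\log(n/\ell)$.
One test, which depends on neither $p$ nor $\sigma$, attains both
boundaries. It keeps its level at every sample size, for all
coefficients and every law of the i.i.d.\ innovations.
\end{abstract}

\section{Introduction}

In an epidemic model the mean of a sequence leaves its usual value for
one short period and then returns to it. Tests for such a period go back
to Levin and Kline~\cite{LK}. For $n$ independent $N(0,\sigma^2)$
observations the limit of what can be done is known: a shift $a$ lasting
$\ell$ steps becomes detectable at $a^2\ell=2\sigma^2\log(n/\ell)$,
see~\cite{DS,ADH}. For noise with few moments, Ra\v{c}kauskas and
Suquet~\cite{RS} proposed H\"older norms of the partial sums. Mikosch and
Ra\v{c}kauskas~\cite{MR} studied such statistics under regular variation.

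Markevi\v{c}i\={u}t\.{e}, Ra\v{c}kauskas and Suquet~\cite{MRS} applied
these statistics to the least squares residuals of a first order
autoregression whose coefficient may tend to one. For a fixed shift and a
weak moment of order $p>2$, their test is consistent when
$\ell/n^{2/(p+2)}\to\infty$, provided that the epidemic does not spoil
the estimator. Two questions remain. How short can a detectable epidemic
be if only a moment bound on the innovations is known? And what does an
unknown root near one cost? We answer both for epidemics that are shorter
by a power of $n$ than the record before them.

Fix an order $d\ge1$. We observe a nonrandom initial vector $x_1$ and
\begin{equation}\label{model}
y_k=\mu+\phi\cdot x_k+\e_k+a_k,\qquad x_k=(y_{k-1},\dots,y_{k-d}),
\qquad k=1,\dots,n.
\end{equation}
The $\e_k$ are i.i.d.\ with law $F$, and $\mu\in\R$, $\phi\in\R^d$ and
$F$ are unknown. We write $\e$ for a generic innovation. The null
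hypothesis $H_0$ is that all $a_k$ vanish. With
$I=\{k^*+1,\dots,k^*+\ell\}$ and $a\ne0$, the alternatives are
\begin{align*}
H_A:&\quad a_k=a\ind_I(k),\\
H_B:&\quad a_k=a\ind_I(k)-a\phi\ind_I(k-1),\qquad d=1,\quad 1/2\le\phi<1.
\end{align*}
The first is the epidemic in the innovations studied in~\cite{MRS}. The
second is an epidemic in the level: it adds $a\ind_I(k)$ to the
trajectory that would have been observed under $H_0$.

\begin{definition}
For $p,\sigma>0$ let $\F$ be the set of laws with $\E|\e|^p\le\sigma^p$.
Write $F_a$ for the law of $\e+a$ and $K_F(a)=\mathrm{KL}(F_a\|F)$ for
the Kullback--Leibler divergence. Following Huber~\cite{Hub}, define the
Fisher information of an arbitrary law by
$J(F)=\sup_{s\in C_c^\infty}\{2\E s'(\e)-\E s(\e)^2\}$. Put
\[
\kappa(a)=\inf_{F\in\F}K_F(a),\qquad J_*=\inf_{F\in\F}J(F).
\]
\end{definition}

The numbers $d,p,\sigma$, a level $\alpha\in(0,1)$ and constants
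$\tau\in(0,1)$, $C_0>0$ are fixed. Everything else, including $F$, may
depend on $n$, so our limit statements are uniform. The results on
consistency use the following conditions.
\begin{enumerate}
\item[(C1)] The roots $\zeta_1,\dots,\zeta_d$ of
$z^d-\phi_1z^{d-1}-\dots-\phi_d$ have modulus at most $1+C_0/n$, and
$|\mu|+|x_1|\le n^{C_0}$.
\item[(C2)] $F\in\F$ and $\P(|\e_1-\e_2|\ge1/\log n)\ge1/\log n$.
\item[(C3)] $\ell\ge2$ and $n^\tau\ell\le k^*\le n-2\ell$. Under $H_B$,
also $k^*(1-\phi)\ge n^\tau$.
\end{enumerate}
Multiple and complex unit roots are allowed. No density, mean or symmetry
is required of $F$, and every fixed nondegenerate law in $\F$ satisfies
(C2) for large $n$. Set
\begin{equation}\label{info}
\II_A=\ell\kappa(a),\qquad
\II_B=(\ell-1)\kappa\big(a(1-\phi)\big)+2\log_+\big(|a|^p/\ell\big).
\end{equation}
We prove that, under (C1)--(C3), the minimax detection boundaries are
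\[
\II_A=\log(n/\ell)\qquad\text{and}\qquad\II_B=\log(n/\ell).
\]
If the left side exceeds the right by a fixed factor, one test is
consistent. If it falls short by a fixed factor, no test has nontrivial
worst case power, even if it is told $\mu,\phi,F$ and $a$. So the unknown
roots cost nothing at this order. Under $H_A$ the test may also be told
$\ell$, and under $H_B$ it may be told $\ell$ up to a factor $1+1/\log n$.

Several earlier results are close to ours. For independent data,
Arias-Castro, Castro, T\'anczos and Wang~\cite{ACTW} show that a
permutation scan matches the oracle scan in a natural exponential family.
Bhattacharyya and Ramdas~\cite{BR} attain the Kullback--Leibler detection
delay for a given, unknown pair of laws. Tang, Chen, Li and
Yu~\cite{TCLY} find the order of the minimax delay under $p\ge2$ moments,
up to constants and logarithmic factors. They allow contamination and
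laws that vary in time, which we do not. For dependent data, Enikeeva,
Munk, Pohlmann and Werner~\cite{EMPW} find the boundary for an epidemic in
the level of a stationary Gaussian process with known covariance, and
they raise the question of an unknown one. A variant of $\kappa$, with a
supremum over a range of shifts, was studied in differential privacy by
Alghamdi et al.~\cite{Cac}. We know of no earlier result that gives the
exact boundary over a moment class for all amplitudes, even for
independent data.

Our statistic is built from the residuals
$e_k(\theta)=y_k-\theta\cdot x_k$, $\theta\in\R^d$, in three steps.

\medskip\noindent\textsl{A confidence set for $\phi$.}
Let $\HH_N$ consist of the sets $\{x\in\R^d:u\cdot x>t\}$, where $t$ and
the entries of $u$ are integers of modulus at most $N^{\log N}$. For
$H\in\HH_N$ put $G_H=\{k\le N:x_k\in H\}$. Let $\wh F^\theta_H$ be the
empirical distribution function of $(e_k(\theta))_{k\in G_H}$. Define
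$\lambda_N=O(\log^2N)$ by
\[
2N|\HH_N|\exp(-2\lambda_N)=\frac{\alpha}{2N(N+1)}.
\]
Let $\Theta_N$ be the set of $\theta$ such that
\begin{equation}\label{Theta}
\|\wh F^\theta_H-\wh F^\theta_{H'}\|_\infty\le
\sqrt{\lambda_N/|G_H|}+\sqrt{\lambda_N/|G_{H'}|}
\end{equation}
for all $H,H'\in\HH_N$ with $G_H$ and $G_{H'}$ nonempty.

\medskip\noindent\textsl{Scores.}
Fix a countable set $\{s_1,s_2,\dots\}\subset C_c^\infty(\R)$ that is
dense for the norm $\|s\|_\infty+\|s'\|_\infty$ and closed under rational
translations. Our scores are the function $0$, with weight $\pi_0=1/4$,
and the functions
\[
2^{-q}s_j,\qquad j\ind_{(2^q,\infty)},\qquad j\ind_{(-\infty,-2^q)},
\]
for integers $q\ge0$, $j\ge1$, each with weight
$\pi_s=[4(q+1)(q+2)j(j+1)]^{-1}$. The weights sum to one. For $1\le w\le m$
put $\wt e_k=e_k(\theta)-\med_{j\le m}e_j(\theta)$, using the lower
median, and
\begin{gather*}
g^s_k=\frac{\exp s(\wt e_k)}{m^{-1}\sum_{j\le m}\exp s(\wt e_j)},\\
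\Pi_{m,w}(\theta)=\sum_s\pi_s\prod_{k=m-w+1}^m g^s_k,\qquad
M_{m,w}(\theta)=\sum_s\frac{\pi_s}{w}\sum_{k=m-w+1}^m g^s_k.
\end{gather*}
Both quantities are at least $1/4$. The first reacts to a shift of the
whole window, the second to a single large value in it.

\medskip\noindent\textsl{The scan.}
To integers $h\ge0$, $i\ge1$, $1\le v\le\log(i+2)$ attach
\[
N=i2^h,\qquad w=v2^h,\qquad
\omega=\big[3(h+1)^2(i+2)\log^3(i+2)\big]^{-1}.
\]
The sum of $\omega$ over all triples is at most $\pi^2/(18\log2)<1$. Put
\begin{gather*}
S_{N,w}(\theta)=M_{N+w,w}(\theta)\,\Pi_{N+2w,w}(\theta)\,M_{N+3w,w}(\theta),\\
\wh T_n=\max_{(h,i,v):\,N+3w\le n}\ \omega\inf_{\theta\in\Theta_N}S_{N,w}(\theta),
\end{gather*}
with $\inf\emptyset=\infty$ and $\max\emptyset=0$. The test rejects $H_0$
when $\wh T_n\ge2/\alpha$.

\medskip
Minimizing over a confidence set is a device of Dufour~\cite{Duf} and of
Berger and Boos~\cite{BB}. Fryzlewicz~\cite{Fry} minimizes a multiscale
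statistic over autoregressive coefficients. Weighted mixtures that rely
only on exchangeability appear in~\cite{Vov,BR}, and sparse families of
windows in~\cite{ADH}. Our statistic is designed to settle what is
possible. We make no claim about its computational cost or its power in
moderate samples.

Section~2 treats the null hypothesis, Section~3 proves consistency, and
Section~4 shows that the conditions for consistency are sharp. The lemmas
are proved in the two appendices. Below, ``w.h.p.'' means with
probability tending to one, $C$ denotes constants that do not depend on
$n$, and inequalities in asymptotic arguments are meant for large $n$.
Events involving a quantifier over $\R^d$ are projections of Borel sets,
or their complements, and so are universally measurable.

\section{Behavior of the statistic under the null hypothesis}

In this section $H_0$ holds, and we let the recursion~\eqref{model} run
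for all $k\ge1$. Whether $k\in G_H$ is decided before $\e_k$ is drawn.
Hence the innovations selected by $G_H$, continued by
$\e_{N+1},\e_{N+2},\dots$, form an i.i.d.\ sequence with law $F$. By the
Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mas}, the empirical
distribution function of its first $r$ terms is within
$\sqrt{\lambda_N/r}$ of $F$ in the supremum norm, except with probability
at most $2\exp(-2\lambda_N)$. Let $\Omega_N$ be the event that this holds
for all $r\le N$ and $H\in\HH_N$. Then
\begin{equation}\label{dkw}
\P(\Omega_N^c)\le\frac{\alpha}{2N(N+1)},\qquad\text{and}\qquad
\phi\in\Theta_N\ \text{ on }\Omega_N.
\end{equation}

Our main tool says that every $\theta\in\Theta_N$ recovers the
innovations, up to a constant, also for a long time after $N$. Let $B$ be
the backshift, $\Phi(B)=1-\sum_i\phi_iB^i$ and
$1/\Phi(B)=\sum_j\psi_jB^j$, with $\psi_j=0$ for $j<0$. For $u\in\R^d$ put
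$c_j(u)=\sum_{i=1}^du_i\psi_{j-i}$. This is the response of $u\cdot x_k$
to a unit innovation at time $k-j$. Throughout the paper,
\[
R=\log^4n,\qquad\tr{t}=\min(t^2,1).
\]

\begin{lemma}\label{L-res}
Assume (C1) and (C2). Let $D\ge d$ and $n^{\tau/2}D\le N\le n$. For
$\theta\in\R^d$ write $\delta=\phi-\theta$ and
$\rho_k=\delta\cdot x_k-\med_{j\le N}\delta\cdot x_j$. Then w.h.p., for
all $\theta\in\Theta_N$,
\begin{equation}\label{res}
\sum_{k\le N}\tr{\rho_k}\le R,\qquad
\sum_{k=N+1}^{N+D}\rho_k^2\le1,\qquad
\sum_{j=1}^Dc_j(\delta)^2\le\frac{R^8}{N}.
\end{equation}
\end{lemma}

The proof, in Appendix~A, uses no limit theorem for the process. This is
why it covers all configurations of roots and all tails at once.

\begin{theorem}\label{T-level}
Under $H_0$, for all $\phi\in\R^d$, $\mu$, $x_1$ and every law $F$,
\[
\P\big(\wh T_n\ge2/\alpha\ \text{ for some }n\big)\le\alpha.
\]
\end{theorem}

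\begin{proof}
By~\eqref{dkw}, with probability at least $1-\alpha/2$ we have
$\phi\in\Theta_N$ for all $N$. Since $\sum\omega\le1$, Markov's inequality
reduces the claim to $\E S_{N,w}(\phi)\le1$.

The residuals $e_k(\phi)=\mu+\e_k$ are i.i.d. Let $\mathcal G_m$ be
generated by the unordered sample of the first $m$ of them and by all the
later ones. Given $\mathcal G_m$, the numbers $g^s_1,\dots,g^s_m$ are a
uniformly random arrangement of fixed positive numbers with mean one.
Hence $\E(M_{m,w}\mid\mathcal G_m)=1$. By Maclaurin's inequality, the
average product of $w$ distinct terms is at most the $w$-th power of the
mean, so $\E(\Pi_{m,w}\mid\mathcal G_m)\le1$. The last two factors of
$S_{N,w}(\phi)$ are $\mathcal G_{N+w}$-measurable, and the last is
$\mathcal G_{N+2w}$-measurable. Conditioning on these two $\sigma$-fields
in turn gives $\E S_{N,w}(\phi)\le1$.
\end{proof}

\section{Consistency of the test}

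We first record the properties of $\kappa$. Part b) will serve in
Section~4.

\begin{lemma}\label{L-kappa}
\begin{enumerate}[a)]
\item The function $\kappa$ is even, positive and continuous on
$\R\setminus\{0\}$, and $\kappa(a)\le p\log_+|a|+C$. Moreover
$0<J_*<\infty$, with $J_*=\sigma^{-2}$ if $p=2$, and
\[
\kappa(a)\sim J_*a^2/2\quad(a\to0),\qquad
\kappa(a)\sim p\log|a|\quad(|a|\to\infty).
\]
\item Let $b_n\ne0$ have a finite limit and let $\eta>0$. There is a law
$F$ with $\E|\e|^p<\sigma^p$, whose density has a Lipschitz logarithm,
such that $K_F(b_n)\le(1+\eta)\kappa(b_n)$ for large $n$.
\end{enumerate}
\end{lemma}

For the rest of this section assume (C1)--(C3). Under either alternative
the drift $a_k$ equals a constant $b$ on an interval of length $\ell'$,
which we call the plateau. Under $H_A$ the plateau is $I$, with
$\ell'=\ell$ and $b=a$. Under $H_B$ it is $I\setminus\{k^*+1\}$, with
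$\ell'=\ell-1$ and $b=a(1-\phi)$. In the second case it lies between two
spikes, $a_{k^*+1}=a$ and $a_{k^*+\ell+1}=-a\phi$.

One triple of the scan will suffice. Let $h\ge0$ be minimal with
$\ell'\le2^h\sqrt{\log n}$. Define $N$ and $w$ so that $(N+w,N+2w]$ is the
union of the cells $(j2^h,(j+1)2^h]$ contained in the plateau. Then
\[
\ell'\big(1-4/\sqrt{\log n}\big)\le w\le\ell',\qquad
k^*-\ell\le N\le k^*,\qquad N+3w\le n.
\]
Under $H_B$ the spikes lie in $(N,N+w]$ and $(N+2w,N+3w]$. We have
$v\le\sqrt{\log n}$ and $n^\tau/2\le i\le2\sqrt{\log n}\,k^*/\ell$. So the
triple belongs to the scan, and
\begin{equation}\label{cost}
\log(1/\omega)\le L+O(\log\log n),\qquad
L:=\log(k^*/\ell)\in[\tau\log n,\ \log(n/\ell)].
\end{equation}

Apply Lemma~\ref{L-res} to the process with the same innovations and no
drift. It agrees with $(y_k)$ up to time $k^*\ge N$, so it has the same
set $\Theta_N$. From now on $\rho_k$ refers to this process.

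Under $H_A$ take $D=3\ell+d$. For $k\in I$ the drift adds
$a\big(1+\sum_{j<k-k^*}c_j(\delta)\big)$ to $e_k(\theta)$. The sum has
modulus at most $R^4\sqrt{\ell/N}\to0$.

Under $H_B$ take $D=3\ell+\lceil1/(1-\phi)\rceil$. The drift adds
$a\ind_I(k)-a\theta\ind_I(k-1)$ to $e_k(\theta)$. Here
$c_j(\delta)=\delta\phi^{j-1}$ and
$\sum_{j=1}^D\phi^{2(j-1)}\ge1/(4(1-\phi))$. Therefore
$|\delta|/(1-\phi)\le2R^4/\sqrt{N(1-\phi)}\to0$.

In both cases we conclude that w.h.p., uniformly in $\theta\in\Theta_N$
and in $k$,
\begin{equation}\label{repr}
e_k(\theta)=c(\theta)+\e_k+\rho_k+a_k(1+o(1)),
\end{equation}
where $c(\theta)$ does not depend on $k$ and $\rho_k$
satisfies~\eqref{res}. The range is $k\le N+2w$ under $H_A$ and
$k\le N+3w$ under $H_B$. This representation yields lower bounds for the
three factors of $S_{N,w}$. They are proved in Appendix~B, together with
Lemma~\ref{L-kappa}.

\begin{lemma}\label{L-plateau}
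Under $H_A$ or $H_B$, for every $\eta>0$, w.h.p.
\[
\inf_{\theta\in\Theta_N}\log\Pi_{N+2w,w}(\theta)\ge
\min\{\ell'\kappa(b),\ \min(\ell',2)L\}-\eta L.
\]
\end{lemma}

\begin{lemma}\label{L-spike}
Under $H_B$, suppose that $b$ is bounded or that $\ell\le\log n$. Then for
$m\in\{N+w,N+3w\}$ and every $\eta>0$, w.h.p.
\[
\inf_{\theta\in\Theta_N}\log M_{m,w}(\theta)\ge
\min\{\log_+(|a|^p/\ell),\ L\}-\eta L.
\]
\end{lemma}

\begin{theorem}\label{T-A}
Assume $H_A$ and (C1)--(C3). If
\[
\liminf_{n\to\infty}\frac{\ell\kappa(a)}{\log(n/\ell)}>1,
\]
then $\wh T_n\to\infty$ in probability.
\end{theorem}

\begin{proof}
The outer factors of $S_{N,w}$ are at least $1/4$, and $\ell'=\ell\ge2$.
By Lemma~\ref{L-plateau} and~\eqref{cost}, w.h.p.
\[
\log\wh T_n\ge\min(\II_A,2L)-L-2\eta L.
\]
Since $L\le\log(n/\ell)$, the right side exceeds $\eta L$ when $\eta$ is
small enough.
\end{proof}

\begin{theorem}\label{T-B}
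Assume $H_B$ and (C1)--(C3). If
\[
\liminf_{n\to\infty}
\frac{(\ell-1)\kappa(a(1-\phi))+2\log_+(|a|^p/\ell)}{\log(n/\ell)}>1,
\]
then $\wh T_n\to\infty$ in probability.
\end{theorem}

\begin{proof}
As in the previous proof, it is enough to show that w.h.p.
\begin{equation}\label{sum}
\inf_{\theta\in\Theta_N}\log S_{N,w}(\theta)\ge\min(\II_B,2L)-4\eta L,
\end{equation}
and we may argue along subsequences. If $|b|\to\infty$ and $\ell>\log n$,
then $\ell'\kappa(b)\ge2L$ and Lemma~\ref{L-plateau} alone
gives~\eqref{sum}. Otherwise Lemma~\ref{L-spike} applies too, and the left
side of~\eqref{sum} is at least
\[
\min\{\ell'\kappa(b),\min(\ell',2)L\}+
\min\{2\log_+(|a|^p/\ell),2L\}-3\eta L.
\]
This gives~\eqref{sum} unless $\ell'=1$ and $\kappa(b)>L$. In that case
$p\log|a|\ge p\log|b|\ge L-C$ by Lemma~\ref{L-kappa}. The second minimum is
then at least $2L-C$, and~\eqref{sum} holds again.
\end{proof}

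\section{Optimality of the consistency conditions}

The least favourable laws hide a large shift among rare large innovations.
For $x\ne0$ and a small constant $c\in(0,1/2]$, let $\Gamma_x$ be the law
of $xY$, where
\[
\P(Y=j)=(1-q_x)q_x^j\quad(j\ge0),\qquad q_x=\frac{c}{1+|x|^p}.
\]
Then $\E|xY|^p\le C_pc$, with $C_p$ depending only on $p$. Shifting
$\Gamma_x$ by $x$ multiplies the mass of each atom by at most $1/q_x$.
Hence every law $F$ that has $\Gamma_x$ as a convolution factor satisfies
\begin{equation}\label{geom}
dF_x/dF\le1/q_x.
\end{equation}

\begin{theorem}\label{T-low}
Consider $H_A$ with $\II=\II_A$, or $H_B$ with $\II=\II_B$. Suppose that
$2\le\ell\le n^{1-\tau}/4$ and
\[
\limsup_{n\to\infty}\frac{\II}{\log(n/\ell)}<1.
\]
Then there are laws $F$ satisfying (C2) for large $n$, and priors on the
epidemic interval, such that the total variation distance between the law
of the sample under $H_0$ and its mixture under the alternative tends to
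zero. The priors are supported by intervals in $(n/2,3n/4]$, of length
$\ell$ under $H_A$ and of length between $\ell$ and $(1+1/\log n)\ell$
under $H_B$.

Consequently the smallest power of any test over these intervals exceeds
its size by at most $o(1)$, even if the test uses $\mu,\phi,F,a$ and $\ell$.
\end{theorem}

\begin{proof}
The variables $y_k-\mu-\phi\cdot x_k=\e_k+a_k$ are in bijection with the
sample, so we work with them. The priors below do not depend on $F$. It
suffices to show that the infimum of the distance over laws
satisfying (C2) tends to zero. We may therefore pass to a subsequence on
which $b$ has a limit in $[-\infty,\infty]$, with $b$ and $\ell'$ as in
Section~3. Fix a small $\eta>0$.

\smallskip\noindent\textsl{The law.}
If the limit is finite, start from the law of Lemma~\ref{L-kappa}\,b).
Otherwise start from a fixed logistic law with $p$-th moment below
$\sigma^p$, and convolve it with $\Gamma_b$. Under $H_B$, convolve further
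with $\Gamma_a$ and $\Gamma_{-a\phi}$. For small $c$ the resulting law $F$
lies in $\F$. Its density is bounded uniformly in $n$, so (C2) holds.

Convolution increases neither $K_F(b)$ nor the Lipschitz constant of the
log-density. So in the finite case $K_F(b)\le(1+\eta)\kappa(b)$, and
$|\log(dF_b/dF)|^2\le Cb^2\le C\kappa(b)$. In the infinite case
\eqref{geom} gives $\log(dF_b/dF)\le(1+\eta)\kappa(b)$ everywhere, and so
the same bound on $K_F(b)$. Let $Z^0$ be the likelihood ratio of $\ell'$
observations from $F_b$ against $F$. In both cases, using Chebyshev's
inequality in the first, we have under $F_b$
\begin{equation}\label{Z0}
\log Z^0\le(1+\eta)\ell'\kappa(b)+o_P(\log n).
\end{equation}

\smallskip\noindent\textsl{The prior.}
Choose uniformly one of $n_0\asymp n/\ell$ disjoint blocks of length
$3\ell$ in $(n/2+1,3n/4]$. Under $H_A$, put the epidemic at the start of
the block. The likelihood ratio of the block is then $Z=Z^0$.

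Under $H_B$, let $m=\lceil\ell/\log^2n\rceil$. Mark in each block three
consecutive zones of lengths $m$, $\ell-1$ and $m$. Place the two spikes
independently and uniformly in the two outer zones. The length of the
epidemic is then between $\ell$ and $\ell+2(m-1)$. At most $2(m-1)$ points
of the plateau fall in the outer zones, and
$2(m-1)K_F(b)=O(1/\log n)$. By Pinsker's inequality we may set their drift
to zero, at a cost of $o(1)$ in total variation.

After this change the likelihood ratio of the block is $Z=Z^-Z^0Z^+$. Here
$Z^-$ is the average of $dF_a/dF$ over the observations of the first zone,
and $Z^+$ is the average of $dF_{-a\phi}/dF$ over the last. Under the
alternative, one term of each average is at most $1/q_a$, by~\eqref{geom},
and the others have mean one. By Markov's inequality,
\[
\log Z^\pm\le\log\big(1+1/(mq_a)\big)+O_P(1)
\le\log_+(|a|^p/\ell)+o_P(\log n).
\]

\smallskip\noindent\textsl{The distance.}
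With~\eqref{Z0}, we get $\log Z\le(1+\eta)\II+o_P(\log n)$ for both
alternatives. For small $\eta$ it follows that $Z/n_0\to0$ in probability
under the law $\P_1$ of the chosen block. Under $H_0$ the ratios
$Z_1,\dots,Z_{n_0}$ of the blocks are i.i.d.\ with mean one. Truncate them
at $tn_0$, where $t>0$. This removes expectation $\P_1(Z>tn_0)$, and the
average of the truncated ratios has variance at most $t$. Hence
\[
\E_{H_0}\Big|\frac1{n_0}\sum_jZ_j-1\Big|\le2\P_1(Z>tn_0)+\sqrt t.
\]
Let $n\to\infty$ and then $t\to0$.
\end{proof}

Lemma~\ref{L-kappa} makes the boundaries explicit. Under $H_A$ there are
three regimes:
\[
\begin{array}{ll}
a\to0:& a^2\ell\sim2\log(n/\ell)/J_*,\\[2pt]
a\text{ fixed}:& \ell\sim\log n/\kappa(a),\\[2pt]
2\le\ell=o(\log n):& |a|=n^{(1+o(1))/(p\ell)}.
\end{array}
\]
For $p=2$ the first line is the boundary for independent Gaussian noise.
The second replaces the power $n^{2/(p+2)}$ of~\cite{MRS} by a logarithm.

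Under $H_B$, let $\ell\sim n^\beta$, $1-\phi=n^{-\nu}$ and $k^*\asymp n$,
with $\beta,\nu\in(0,1)$. Put
\[
\chi=1-\beta-2\big(p(\nu-\beta/2)-\beta\big)_+.
\]
If $\chi>0$, the boundary is $a^2(1-\phi)^2\ell\sim2\chi\log n/J_*$. For
$p=2$ and $\nu\le\beta$ this has the form found in~\cite{EMPW} for
stationary Gaussian noise with known covariance. As the root moves closer
to one, the spikes lower the constant. If $\chi<0$, they take over, and the
boundary is $|a|=n^{(1+\beta)/(2p)+o(1)}$. In this last regime a longer
epidemic is harder to detect.

Some nondegeneracy condition is needed in (C2). Take $d=1$, $\phi=-1$,
$\mu=y_0=0$ and $\e_k\equiv0$, and let $H_A$ hold with $\ell=2$ and
$a=\sigma n^{1/p}$. Then $\II_A\sim2\log n$, and the trajectory is
$a\ind_{\{k^*+1\}}$. Under $H_0$ with $\phi=0$ and
$\P(\e=a)=1/n=1-\P(\e=0)$, each such trajectory has probability at least
$1/(\mathrm en)$. So the worst case power of a level $\alpha$ test is at
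most $\mathrm e\alpha+o(1)$.

\appendix

\section{Proof of Lemma \ref{L-res}}

\subsection{Two inequalities}

The first inequality says that one block out of many is rarely the only
one to see some direction of $\R^d$. It is a form of the total sensitivity
bound of Langberg and Schulman~\cite{LS}.

\begin{lemma}\label{L-sens}
Let $g_0,\dots,g_T$ be i.i.d.\ random continuous functions
$\R^d\to[0,\infty)$. Suppose that $g_r(0)=0$, that $g_r(tu)\le g_r(u)$ for
$|t|\le1$, and that $g_r(u_1+\dots+u_d)\le d\sum_ig_r(u_i)$. Then for
$S,\eta>0$,
\[
\P\Big(\exists u:\ \sum_{r=1}^Tg_r(u)\le S,\ g_0(u)\ge\eta\Big)
\le\frac{d^2(1+S/\eta)}{T+1}.
\]
\end{lemma}

\begin{proof}
Call $r$ exposed if some $u$ has $g_r(u)\ge\eta$ and
$\sum_{i\ne r}g_i(u)\le S$. Shrinking $u$, we get $u_r$ with
$g_r(u_r)=\eta$ and $\sum_ig_i(u_r)\le S+\eta$. Among the vectors $u_r$
choose a basis $V$ of their span that has maximal volume. By Cramer's
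rule, every $u_r$ has coordinates in $[-1,1]$ in this basis. Hence
$\eta\le d\sum_{u\in V}g_r(u)$ for each exposed $r$. Summing over $r$ shows
that at most $d^2(S+\eta)/\eta$ indices are exposed. All indices are
equally likely to be exposed, which proves the claim.
\end{proof}

We shall twice use the following fact. If $0\le Y\le1$ and $\E Y\ge\gamma$,
then
\begin{equation}\label{rev}
\P(Y\ge\gamma/2)\ge\gamma/2.
\end{equation}

\begin{lemma}\label{L-ball}
If $\P(|\e_1-\e_2|\ge\gamma)\ge\gamma$, then for every finite real sequence
$t=(t_j)$,
\[
\P\Big(\Big|\sum_jt_j\e_j\Big|\ge\gamma^{3/2}\|t\|_2/6\Big)\ge\gamma/22.
\]
\end{lemma}

\begin{proof}
Let $\|t\|_2=1$, and let $(\e'_j)$ be an independent copy of $(\e_j)$.
Apply~\eqref{rev} to $Y=\sum_jt_j^2\ind\{|\e_j-\e'_j|\ge\gamma\}$. It shows
that $V^2=\sum_jt_j^2(\e_j-\e'_j)^2$ is at least $\gamma^3/2$ with
probability at least $\gamma/2$. Given the moduli $|\e_j-\e'_j|$, the sum
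$\sum_jt_j(\e_j-\e'_j)$ is a Rademacher sum with variance $V^2$ and fourth
moment at most $3V^4$. By the Paley--Zygmund inequality, its modulus is at
least $V/2$ with conditional probability at least $3/16$. On that event,
one of $\sum t_j\e_j$ and $\sum t_j\e'_j$ has modulus at least $V/4$. Thus
$\P\big(|\sum t_j\e_j|\ge\gamma^{3/2}/(4\sqrt2)\big)\ge3\gamma/64$.
\end{proof}

\subsection{The estimate before time $N$}

The sequence $(\psi_j)$ is the convolution of the $d$ sequences
$(\zeta_i^j)_{j\ge0}$. By (C1), $|\psi_j|\le Cn^d$ for $j\le n$, and
$|\phi|\le C$. Also $\max_{k\le n}|\e_k|\le n^{2/p}$ w.h.p. Hence
$\max_{k\le N}|x_k|\le n^C$ w.h.p. We work on this event and on $\Omega_N$.

Let $\theta\in\Theta_N$, $\Delta=\max(1,|\delta|)$ and $u=\delta/\Delta$.
We prove~\eqref{res} with $u$ in place of $\delta$, and show at the end
that $\Delta=1$. So put $c=\med_{j\le N}u\cdot x_j$ and
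$\rho_k=u\cdot x_k-c$. Then
\[
e_k(\theta)=\mu+\Delta c+\e_k+\Delta\rho_k.
\]

Fix $t\in[1/N,1]$, and suppose that $r=\#\{k\le N:\rho_k>t\}$ is positive.
Multiply $u$, $c+t/6$ and $c+5t/6$ by $N^{(\log N)/2}$ and round to
integers. This factor exceeds every power of $n$. So the integers have
modulus at most $N^{\log N}$. After dividing back, the rounding errors in
the thresholds and in each $u\cdot x_k$ are $o(1/N)$. We obtain
$H^+,H^-\in\HH_N$ whose index sets $G^+,G^-\subset\{1,\dots,N\}$ satisfy
\[
\{\rho_k>t\}\subset G^+\subset\{\rho_k>2t/3\},\qquad
\{\rho_k\le0\}\subset G^-\subset\{\rho_k\le t/3\}.
\]
In particular $|G^+|\ge r$ and $|G^-|\ge N/2\ge r/2$. For $z\in\R$ put
$y=z+\mu+\Delta(c+t/3)$. On $\Omega_N$,
\[
\wh F^\theta_{H^-}(y)\ge F(z)-\sqrt{\lambda_N/|G^-|},\qquad
\wh F^\theta_{H^+}(y)\le F(z-t/3)+\sqrt{\lambda_N/|G^+|}.
\]
With~\eqref{Theta} this gives $F(z)-F(z-t/3)\le5\sqrt{\lambda_N/r}$. By the
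moment bound, a fixed interval has $F$-mass at least $1/2$. So the left
side is at least $t/C$ for some $z$, and $r\le C\lambda_N/t^2$. The same
argument bounds $\#\{k\le N:\rho_k<-t\}$. Therefore
\begin{equation}\label{past}
\sum_{k\le N}\tr{\rho_k}=\int_0^12t\,\#\{k\le N:|\rho_k|>t\}\,dt
\le\frac1N+C\lambda_N\log N\le R.
\end{equation}

\subsection{The estimate after time $N$}

Let $m=jD$, where $1\le j\le R^2$ is an integer. Define
\[
P_m(B)=(1-B^m)\prod_{i=1}^d(1-\zeta_i^mB^m)=\sum_{i=0}^{d+1}\beta_iB^{im}.
\]
Such polynomials are familiar from the temporal aggregation of
autoregressions~\cite{AW}. The $\beta_i$ are real, $\beta_0=1$ and
$\sum_i\beta_i=0$. Since $m\le n$, (C1) gives $|\beta_i|\le C$. Moreover
$P_m=Q_m\Phi$, where
\[
Q_m(B)=(1-B^m)\prod_{i=1}^d\big(1+\zeta_iB+\dots+\zeta_i^{m-1}B^{m-1}\big).
\]
This polynomial has degree at most $(d+1)m-d$ and vanishes at $1$, so it
removes the intercept. For $k>(d+1)m$ put $\xi_k=\sum_i\beta_ix_{k-im}$.
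Then
\begin{equation}\label{xi}
u\cdot\xi_k=\sum_{i=0}^{d+1}\beta_i\rho_{k-im}
=\sum_{l=1}^{(d+1)m}\wt c_l(u)\,\e_{k-l},
\end{equation}
where the sequence $\wt c(u)$ is obtained by applying $P_m(B)$ to
$(c_l(u))_l$. In particular $\wt c_l(u)=c_l(u)$ for $l\le m$. Thus
$(\xi_k)$ is a finite moving average of the innovations, whatever the
roots are.

Let $T=\lfloor N/((d+2)m)\rfloor-1$. For $0\le r\le T$ and $v\in\R^d$ put
\[
W_r=\{N+1,\dots,N+D\}-r(d+2)m,\qquad
g_r(v)=\sum_{k\in W_r}\tr{v\cdot\xi_k}.
\]
All indices here exceed $(d+1)m$, and different blocks $W_r$ involve
disjoint sets of innovations. So the $g_r$ are i.i.d. They satisfy the
assumptions of Lemma~\ref{L-sens}, because
$\tr{t_1+\dots+t_l}\le l\sum_i\tr{t_i}$. By~\eqref{past} and~\eqref{xi},
\begin{equation}\label{Sbound}
\sum_{r=1}^Tg_r(u)\le S:=CR.
\end{equation}
Take $\eta=R^6D/N$, which is at most $1/R$. As $T+1\ge N/(CjD)$,
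Lemma~\ref{L-sens} gives
\begin{equation}\label{bad}
\P\Big(\exists v:\ \sum_{r=1}^Tg_r(v)\le S,\ g_0(v)\ge\eta\Big)\le Cj/R^5.
\end{equation}
The sum of these bounds over $j\le R^2$ tends to zero. So w.h.p.
$g_0(u)<\eta$ for all $j$ and all $\theta\in\Theta_N$. Solving~\eqref{xi}
for $\rho_k$, we then have for every $j$
\[
\sum_{k\in W_0}\tr{\rho_k}\le
C\eta+C\sum_{i=1}^{d+1}\sum_{k\in W_0}\tr{\rho_{k-ijD}}.
\]
For fixed $i$, the sets $W_0-ijD$, $j\le R^2$, are disjoint subsets of
$\{1,\dots,N\}$. Averaging over $j$ and using~\eqref{past} gives
$\sum_{k\in W_0}\tr{\rho_k}\le C/R<1$. So none of these terms is truncated,
and the second estimate in~\eqref{res} follows.

\subsection{The estimate for the response coefficients}

Take $j=1$, so that $m=D$, and put $\gamma=1/\log n=R^{-1/4}$. Call a
vector $v\in\R^d$ large if $\sum_{l\le D}c_l(v)^2>R^8/N$. Fix a nonrandom
large $v$. By (C2), Lemma~\ref{L-ball} and the moving average form
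in~\eqref{xi}, each $k\in W_0$ satisfies
$\tr{v\cdot\xi_k}\ge\gamma^3R^8/(36N)$ with probability at least
$\gamma/22$. Apply~\eqref{rev} to the proportion of such $k$. With
probability at least $\gamma/44$,
\[
g_0(v)\ge\frac{\gamma^4R^8D}{44\cdot36\,N}=\frac{R\eta}{1584}\ge\eta.
\]
Now $g_0$ is independent of $g_1,\dots,g_T$. Conditioning on the latter and
using~\eqref{bad}, we get
\[
\frac{\gamma}{44}\,
\P\Big(\text{some large }v\text{ has }\sum_{r=1}^Tg_r(v)\le S\Big)\le C/R^5.
\]
In view of~\eqref{Sbound}, w.h.p.\ no $\theta\in\Theta_N$ gives a large
$u$. This is the third estimate in~\eqref{res}.

Finally $u_i=c_i(u)-\sum_l\phi_lc_{i-l}(u)$ for $i\le d$, and $D\ge d$.
Hence $|u|\le CR^4/\sqrt N<1$. This forces $\Delta=1$ and $u=\delta$, which
completes the proof.\qed

\section{Proofs of the lemmas of Section 3}

\subsection{Proof of Lemma \ref{L-kappa}}

The Donsker--Varadhan formula \cite[Lemma~1.4.3]{DE} states that
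\begin{equation}\label{DV}
K_F(a)=\sup_s\big\{\E s(\e+a)-\log\E\exp s(\e)\big\},
\end{equation}
where $s$ runs over the bounded continuous functions. By bounded pointwise
approximation we may restrict $s$ to $C_c^\infty$. So $K_F(a)$ and $J(F)$
are lower semicontinuous in $F$ for weak convergence. The set $\F$ is
weakly compact, so both infima are attained. They are positive: no
probability law is invariant under a nonzero shift, and none has
$\E s'(\e)=0$ for all $s\in C_c^\infty$. A normal law shows that
$J_*<\infty$. If $p=2$, smooth truncations of $s(x)=x/\sigma^2$ give
$J_*\ge\sigma^{-2}$, and $N(0,\sigma^2)$ gives equality.

Reflection shows that $\kappa$ is even. The law $\Gamma_a$, with $c$ small,
gives $\kappa(a)\le p\log_+|a|+C$ by~\eqref{geom}. By scaling,
$\kappa(a)=\Psi(\sigma^p/|a|^p)$, where
$\Psi(t)=\inf\{K_F(1):\E|\e|^p\le t\}$. The divergence is jointly convex,
so $\Psi$ is convex. It is finite on $(0,\infty)$, and hence continuous
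there. For $F\in\F$ and $E=\{x:x/a>1/2\}$, both $F(E)$ and $1-F_a(E)$ are
at most $(2\sigma/|a|)^p$. The data processing bound
$K_F(a)\ge F_a(E)\log(1/F(E))-\log2$ now gives $\kappa(a)\sim p\log|a|$.

For small shifts we use the following consequence of Taylor's formula.
Suppose that $F_n\to F$ weakly, $b_n\to0$, $t_n/b_n\to\vartheta\in\R$ and
$s\in C_c^\infty$. Then, uniformly in $|r|\le1$,
\begin{multline}\label{taylor}
b_n^{-2}\big\{t_n\E_{F_n}s(\e+r+b_n)-\log\E_{F_n}\exp(t_ns(\e+r))\big\}\\
\longrightarrow\ \vartheta\,\E_Fs'(\e+r)-\tfrac12\vartheta^2\Var_Fs(\e+r).
\end{multline}
For $r=0$ and $\vartheta\ne0$, the supremum of the limit over $s$ is at
least $J(F)/2$. Let $F_n$ attain $\kappa(b_n)$, pass to a weakly convergent
subsequence and take $t_n=b_n$. Then~\eqref{DV} and~\eqref{taylor} give
$\liminf_{a\to0}\kappa(a)/a^2\ge J_*/2$.

It remains to construct smooth laws that are nearly optimal. Let $F^0$ have
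$p$-th moment below $\sigma^p$. Convolve it with a logistic law so narrow
that the result $F$ keeps this property. The density $f$ of $F$ is
positive, and $V=-f'/f$ is bounded and continuous. Integration by parts
gives $J(F)=\E V(\e)^2$. Differentiation under the integral gives
\[
K_F'(a)=\int V(x)f(x-a)\,dx,\qquad K_F''(a)=\E V(\e+a)V(\e).
\]
So $K_F$ is continuous and $K_F(a)\sim J(F)a^2/2$ as $a\to0$. Also
$K_F\le K_{F^0}$ by data processing. Conditioning on the logistic variable
in the definition of $J$ gives $J(F)\le J(F^0)$.

If $b_n\to b\ne0$, the continuity of $\Psi$ lets us choose $F^0$ with
$K_{F^0}(b)\le(1+\eta/2)\kappa(b)$. If $b_n\to0$, shrink a minimizer of $J$
slightly to get $J(F^0)\le(1+\eta/2)J_*$. As $\eta$ is arbitrary, the second
choice completes the proof that $\kappa(a)\sim J_*a^2/2$. The two choices
together prove b).\qed

\subsection{Proof of Lemma \ref{L-plateau} for bounded shifts}

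In this subsection and the next, all estimates are uniform in
$\theta\in\Theta_N$. Passing to subsequences, we assume that $F=F_n$
converges weakly to some $F_\infty\in\F$, and that $b=b_n$ has a limit
$b_\infty\in[-\infty,\infty]$.

Let $m$ be the index of the factor under study. W.h.p.\ at least $2m/3$ of
$\e_1,\dots,\e_m$ lie in a fixed interval. At most $R+\ell+1=o(m)$ indices
have $|\rho_k|>1$ or $a_k\ne0$. By~\eqref{repr}, the median of the
residuals is therefore within $C$ of $c(\theta)$, and
\begin{equation}\label{cent}
\wt e_k=r(\theta)+\e_k+\rho_k+a_k(1+o(1)),\qquad|r(\theta)|\le C.
\end{equation}

Suppose now that $b_\infty$ is finite, and let $m=N+2w$. If
$\ell'\kappa(b)\le\eta L/2$, the score $0$ suffices. So assume the
contrary. Then $wb^2\to\infty$, and in particular $b^2\ge1/n$.

Fix $s\in\{s_1,s_2,\dots\}$ and $r_0\in(0,1)$, and let $t=2^{-q}$ with
$q\le C\log n$. Choose a finite rational $r_0$-net of $[-C,C]$. The
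translates of $ts$ by its points are scores, and their weights satisfy
$\log(1/\pi_s)=O(\log\log n)$. By~\eqref{cent}, for each $\theta$ one of
these scores takes at $\wt e_k$ the value
\[
ts(U_k),\qquad U_k=r+\e_k+\rho_k+a_k(1+o(1)),
\]
where $|r|\le r_0$ and $r$ depends only on $\theta$.

Let $g$ be $s$ or $(\exp(ts)-1)/t$. Both $g$ and $g'$ are bounded,
uniformly in $t\le1$. For a nonrandom index set $W$ and $x\in\R$, put
$Y(r)=\sum_{k\in W}\{g(\e_k+x+r)-\E g(\e+x+r)\}$. Then
\[
\E\sup_{|r|\le1}|Y(r)|\le\E|Y(-1)|+\int_{-1}^1\E|Y'(r)|\,dr\le C\sqrt{|W|}.
\]
Combine this with~\eqref{res} and the Cauchy--Schwarz inequality. With
expectations taken over $\e$ alone, we obtain
\begin{align*}
\frac1w\sum_{k=m-w+1}^ms(U_k)&=\E s(\e+r+b)+O_P(w^{-1/2})+o(|b|),\\
\frac1m\sum_{k\le m}g(U_k)&=\E g(\e+r)
+O_P\Big(\sqrt{R/N}+\frac{\ell|b|+1}{N}\Big).
\end{align*}
The last fraction accounts for the plateau and for a possible spike. All
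the errors are $o_P(|b|)$, since $wb^2\to\infty$ and $R\ell/N\to0$. Hence
\begin{multline}\label{smooth}
\log\Pi_{m,w}(\theta)\ge
w\big\{t\E s(\e+r+b)-\log\E\exp(ts(\e+r))-o_P(t|b|)\big\}\\
-O(\log\log n).
\end{multline}

Let $\eta'>0$. If $b_\infty\ne0$, take $t=1$. By~\eqref{DV} and
$K_{F_\infty}(b_\infty)\ge\kappa(b_\infty)$, we can choose $s$ and then
$r_0$ so that the expression in braces is at least $(1-\eta')\kappa(b)$
w.h.p. If $b_\infty=0$, take $t\in[|b|,2|b|)$, and pass to a subsequence
on which $t/b$ converges. The same conclusion follows from~\eqref{taylor},
$J(F_\infty)\ge J_*$ and $\kappa(b)\sim J_*b^2/2$. Since $w\sim\ell'$,
\eqref{smooth} gives w.h.p.
\[
\log\Pi_{m,w}(\theta)\ge(1-2\eta')\ell'\kappa(b)-O(\log\log n).
\]
For $\eta'$ small enough this implies the claim.

\subsection{Large shifts and the proof of Lemma \ref{L-spike}}

Let $x=x_n\to\infty$. We describe a score that detects drifts $a_k\ge x$.
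Its mirror image detects drifts $a_k\le-x$. Put $A=\min(x,N^{1/p})$, and
let $E=(2^q,\infty)$, where $A/4<2^q\le A/2$. By~\eqref{cent}
and~\eqref{res},
\begin{equation}\label{hit}
N<k\le m,\quad a_k\ge x,\quad|\e_k|\le x/4
\qquad\Longrightarrow\qquad\wt e_k\in E.
\end{equation}
Conversely, if $|\rho_k|\le1$ and $|a_k|\le A/20$, then $\wt e_k\in E$
forces $|\e_k|>A/8$. This has probability at most $CA^{-p}$. Put
$Q=\#\{k:|a_k|>A/20\}$. By Markov's inequality, w.h.p.
\[
\#\{k\le m:\wt e_k\in E\}\le n_E:=R+Q+NA^{-p}\log A.
\]
Take the score $s=j\ind_E$ with $j=\lfloor\log(m/n_E)\rfloor$. Then
\begin{equation}\label{jbound}
j\ge\min\Big\{p\log A-\log\log A,\ \log\frac{N}{R+Q}\Big\}-2.
\end{equation}
Since $Q\le\ell+1$, we have $j\to\infty$. Also $j,q\le C\log n$, so
$\log(1/\pi_s)=O(\log\log n)$. The denominator of $g_k^s$ is at most
$1+\mathrm e^jn_E/m\le2$. Therefore $g^s_k\ge1/2$ for all $k$, and
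$g_k^s\ge\mathrm e^j/2$ whenever $\wt e_k\in E$.

\medskip\noindent\textsl{End of the proof of Lemma~\ref{L-plateau}.}
Let $|b|\to\infty$, and take $x=|b|$, $m=N+2w$. By~\eqref{jbound} and
Lemma~\ref{L-kappa}, $j\ge(1-o(1))\min\{\kappa(b),L\}$. Since
$\P(|\e|>x/4)\to0$, the implication~\eqref{hit} applies to $(1-o_P(1))w$
indices of the window. Hence
\begin{align*}
\log\Pi_{m,w}(\theta)&\ge(1-o_P(1))wj-w\log2-O(\log\log n)\\
&\ge(1-o_P(1))\,\ell'\min\{\kappa(b),L\}-O(\log\log n),
\end{align*}
which implies the claim.\qed

\medskip\noindent\textsl{Proof of Lemma~\ref{L-spike}.}
Since $M_{m,w}\ge1/4$, we may assume that $|a|^p/\ell\to\infty$. Take
$x=|a|/2$. The interval $(m-w,m]$ contains a spike of modulus at least
$x$, and~\eqref{hit} or its mirror image applies to it w.h.p. If $b$ is
bounded, then $Q\le2$. If $\ell\le\log n$, then $Q\le1+\log n$. In either
case~\eqref{jbound} gives $j\ge\min\{p\log|a|,\log N\}-O(\log\log n)$.
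Keeping only the term of the spike, we get
\[
\log M_{m,w}(\theta)\ge\log\frac{\pi_s\mathrm e^j}{2w}
\ge\min\{\log(|a|^p/\ell),\ L\}-O(\log\log n).
\]
This proves the lemma.\qed

\begin{thebibliography}{99}\small

\bibitem{Cac} W.~Alghamdi, S.~Asoodeh, F.~P. Calmon, O.~Kosut, L.~Sankar
and F.~Wei. Cactus mechanisms: optimal differential privacy mechanisms in
the large-composition regime. arXiv:2207.00420, 2022.

\bibitem{AW} T.~Amemiya and R.~Y. Wu. The effect of aggregation on
prediction in the autoregressive model. \emph{J. Amer. Statist. Assoc.} 67,
1972.

\bibitem{ACTW} E.~Arias-Castro, R.~M. Castro, E.~T\'anczos and M.~Wang.
Distribution-free detection of structured anomalies: permutation and
rank-based scans. \emph{J. Amer. Statist. Assoc.} 113, 2018.

\bibitem{ADH} E.~Arias-Castro, D.~L. Donoho and X.~Huo. Near-optimal
detection of geometric objects by fast multiscale methods. \emph{IEEE
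Trans. Inform. Theory} 51, 2005.

\bibitem{BB} R.~L. Berger and D.~D. Boos. $P$ values maximized over a
confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.}
89, 1994.

\bibitem{BR} S.~Bhattacharyya and A.~Ramdas. Optimal distribution-free
sequential change detection with conformal martingales. arXiv:2609.27179,
2026.

\bibitem{Duf} J.-M. Dufour. Exact tests and confidence sets in linear
regressions with autocorrelated errors. \emph{Econometrica} 58, 1990.

\bibitem{DS} L.~D\"umbgen and V.~G. Spokoiny. Multiscale testing of
qualitative hypotheses. \emph{Ann. Statist.} 29, 2001.

\bibitem{DE} P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach
to the Theory of Large Deviations}. Wiley, 1997.

\bibitem{EMPW} F.~Enikeeva, A.~Munk, M.~Pohlmann and F.~Werner. Bump
detection in the presence of dependency: does it ease or does it load?
\emph{Bernoulli} 26, 2020.

\bibitem{Fry} P.~Fryzlewicz. Narrowest Significance Pursuit: inference for
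multiple change-points in linear models. arXiv:2009.05431, 2020.

\bibitem{Hub} P.~J. Huber. Robust estimation of a location parameter.
\emph{Ann. Math. Statist.} 35, 1964.

\bibitem{LS} M.~Langberg and L.~J. Schulman. Universal
$\varepsilon$-approximators for integrals. \emph{Proc. ACM--SIAM Symposium
on Discrete Algorithms}, 2010.

\bibitem{LK} B.~Levin and J.~Kline. The cusum test of homogeneity with an
application in spontaneous abortion epidemiology. \emph{Statistics in
Medicine} 4, 1985.

\bibitem{MRS} J.~Markevi\v{c}i\={u}t\.{e}, A.~Ra\v{c}kauskas and
Ch.~Suquet. Testing epidemic change in nearly nonstationary process with
statistics based on residuals. arXiv:1410.4945, 2014.

\bibitem{Mas} P.~Massart. The tight constant in the
Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.

\bibitem{MR} T.~Mikosch and A.~Ra\v{c}kauskas. The limit distribution of
the maximum increment of a random walk with regularly varying jump size
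distribution. \emph{Bernoulli} 16, 2010.

\bibitem{RS} A.~Ra\v{c}kauskas and Ch.~Suquet. H\"older norm test
statistics for epidemic change. \emph{J. Statist. Plann. Inference} 126,
2004.

\bibitem{TCLY} E.~Y.~N. Tang, Y.~Chen, M.~Li and Y.~Yu. Online change
point detection under heavy-tailedness and contamination.
arXiv:2606.09737, 2026.

\bibitem{Vov} V.~Vovk. Testing randomness online. \emph{Statist. Sci.} 36,
2021.

\end{thebibliography}

\end{document}
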